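\documentclass[twocolumn]{autart}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{frontmatter}

\title{Collision-Free Formation Changes without Loss of Algebraic Connectivity under a Constant Clearance Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study whether a team of unmanned aerial vehicles (UAVs) can change its formation around a mobile target without collisions and without a valley in its algebraic connectivity profile. The agents move in the plane or in space, with no obstacles, and must stay a distance $d$ apart. We prove that any two connected formations with separation at least $Cd$ are joined by a safe motion along which the algebraic connectivity never falls below the smaller of its two end values. The result covers a class of decaying link weights that includes the exponential and the disc models. The factor $C$ depends only on the shape of the weights, and not on the number of agents, the communication range or the connectivity level. An example shows that a clearance factor is necessary. If the separation is only $(1+\epsilon)d$, the range is at least $36d/\epsilon$ and the weights are bounded below within range, the connectivity drops at most by a factor independent of the team size and the range. For continuous, strictly decreasing weights in our class and separation $2Cd$, every continuous monotone profile between the two end values can be followed exactly. The motion is explicit and centrally planned.
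\end{abstract}

\end{frontmatter}

\section{Introduction}
Surrounding a mobile target with a team of Unmanned Aerial Vehicles (UAVs) is a basic task of cooperative control. The radio links of the team weaken with distance, so the network changes as the vehicles move. Its quality is commonly measured by the \textit{algebraic connectivity} $\lambda_2$, the second smallest eigenvalue of the Laplacian matrix \cite{Fiedler}.\\\\
Dutta, Qian, Sun and Pack \cite{Dutta17} proposed a fractional-power controller for this task. They used its powers to soften the rises and valleys of simulated connectivity profiles, and pointed to the control of connectivity during a formation task as a largely unexplored problem. Their convergence theorem assumes that the network stays connected. A controller for tracking a desired profile was later studied in \cite{Dutta18}. Behind both works lies a question that precedes any controller design: can the valleys be avoided at all? For agents that may overlap, the answer is easy, since the team can shrink to a point and expand again. For vehicles that must keep a safety distance, shrinking stops at the first contact. Further progress may break links, and a few misplaced links can determine $\lambda_2$.\\\\
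One line of earlier work increases $\lambda_2$ by iterative optimization \cite{Kim,DeGennaro}, or keeps it positive or above a threshold by potential fields \cite{Zavlanos} and control barrier functions \cite{Capelli,Ong}. Barrier functions for collisions and for links can also be composed \cite{Wang}. These methods keep the team in an admissible set, but they do not show that the desired formation can be reached within that set. The recent work \cite{Purswani} gives sufficient conditions under which a particular formation transition avoids collisions and retains a spanning subgraph.\\\\
A second line proves reachability. Ji and Egerstedt \cite{Ji} reach a formation by first gathering the agents. Connected reconfiguration on grids is treated in \cite{Pach,Fekete}. These results keep $\lambda_2$ positive and do not address its size. At a fixed ratio of range to spacing, connectedness alone guarantees only the order $N^{-2}$ for $N$ agents, whereas a compact formation has the order $N^{-1}$ in the plane and $N^{-2/3}$ in space.\\\\
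This work proves reachability at every level of $\lambda_2$. If the end formations have a clearance factor that depends only on the weight model, no valley is needed (Theorem 1). With a small clearance and a sufficiently long range, the depth of the valley is bounded independently of $N$ (Theorem 2). For continuous, strictly decreasing weights and constant clearance, the profile can be prescribed exactly (Theorem 3). We know of no earlier collision-free reachability result that retains even a fraction of $\lambda_2$ independent of $N$.\\\\
The maneuver lets virtual agents shrink to a point, while the real agents occupy the nearest available places. This rule is related to stable allocations \cite{HHP} and to congestion models of crowd motion \cite{Maury}. The analysis borrows the comparison of quadratic forms along paths \cite{Diaconis} and Whitney's averaging at the scale of the distance to a boundary \cite{Stein}. The main observation is that a real agent is far from its virtual position only inside a region filled with agents, and that such a region conducts well enough to replace the links broken there.\\\\
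Section \ref{sec:prob} formulates the problem. Section \ref{sec:man} constructs the maneuver, and Section \ref{sec:conn} bounds its connectivity. Section \ref{sec:track} treats profile tracking and execution by UAVs. Section \ref{sec:ex} gives an example and discusses the limits of the results, and Section \ref{sec:concl} concludes.

\section{Problem Description}\label{sec:prob}
\subsection{Proximity network and its Laplacian}
Consider $N=n+1\geq2$ agents in $\mathbb{R}^m$, $m\in\{2,3\}$. Agent $0$ is the target and the others are UAVs. A configuration $p=(p_0,\dots,p_n)$ is \textit{$s$-separated} if $|p_i-p_j|\geq s$ for all $i\neq j$. With communication range $R$, the link weights are
\begin{equation}
a_{ij}=w(|p_i-p_j|/R),
\end{equation}
where $w:[0,\infty)\to[0,1]$ is nonincreasing and vanishes on $(1,\infty)$. In Theorems 1 and 3 we also assume that, for some $\eta\in(0,1)$,
\begin{equation}\label{eq:W}
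1-w(\eta x)\leq\tfrac12\,(1-w(x)),\qquad 0<x\leq1.
\end{equation}
The model of \cite{Dutta17} is $w(x)=e^{-\sigma x}$ on $[0,1]$. It satisfies (\ref{eq:W}) with $\eta=1/(2+2\sigma)$, because $\zeta/(1+\zeta)\leq1-e^{-\zeta}\leq\zeta$ for $\zeta\geq0$. The disc model $w=1$ and the model $w=1-x$ on $[0,1]$ satisfy it with $\eta=1/2$.

For $f\in\mathbb{R}^N$ let $\Var f=\min_{\beta}\sum_i(f_i-\beta)^2$. Then
\begin{equation}\label{eq:ray}
\lambda_2(p)=\min_{\Var f=1}\ \sum_{i<j}a_{ij}(f_i-f_j)^2 .
\end{equation}
We call $p$ \textit{connected} if $\lambda_2(p)>0$. Let $G(p,r)$ be the unweighted graph of pairs at distance at most $r$, and let $\mu(p,r)$ be its algebraic connectivity. By (\ref{eq:ray}),
\begin{equation}\label{eq:sand}
w(r/R)\,\mu(p,r)\leq\lambda_2(p)\leq\mu(p,R).
\end{equation}
From here on, $c$ and $C$ denote positive absolute constants that may change from line to line. We use three elementary facts, in which $\delta$ is the minimum degree.

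\noindent\textbf{(F1)} The algebraic connectivity is at most $N/(N-1)$ times the weighted degree of any node, as its indicator function shows. Hence $\mu\leq\min\{N,2\delta\}$.

\noindent\textbf{(F2)} In a connected graph, at least $\min\{N,k\delta/3\}$ nodes lie within $k$ hops of any node, and the hop diameter is at most $3N/\delta$. Indeed, every third node of a shortest path has a closed neighborhood disjoint from the others.

\noindent\textbf{(F3)} If $p$ is $s$-separated, its diameter is at least $csN^{1/m}$, the degrees of $G(p,r)$ are at most $C(r/s)^m$, and
\begin{equation}\label{eq:upper}
\mu(p,r)\leq C(r/s)^{m+2}N^{-2/m}.
\end{equation}
The degree bound follows by comparing volumes, and so does the fact that a ball of radius $csN^{1/m}$ holds at most $N/2$ agents. This gives the diameter bound. It also shows that the coordinate functions have total variance at least $cs^2N^{1+2/m}$. Their total energy is at most $CN(r/s)^mr^2$, which gives (\ref{eq:upper}).

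\subsection{Problem formulation}
Let $d>0$ be the safety distance. A \textit{safe motion} is a continuous path of $d$-separated configurations. Given labeled connected configurations $p^0$ and $p^1$, we seek a safe motion from $p^0$ to $p^1$ along which
\begin{equation}\label{eq:goal}
\lambda_2\geq\lambda_*:=\min\{\lambda_2(p^0),\lambda_2(p^1)\}.
\end{equation}
The final formation is arbitrary, and the target-centric regular polygon is one instance. Only relative positions matter. We may therefore move agent $0$ when planning, and afterwards translate the team so that the target follows its own trajectory.

\section{Collision-Free Formation Maneuver}\label{sec:man}
In the construction and in all proofs, the unit of length is $d$. For a $1$-separated set $Z$ of $N$ positions, define
\[
U=U(Z)=\{x:\operatorname{dist}(x,Z)<4\}.
\]
Let $\rho(x)$ be the distance from $x$ to the complement of $U$. This function is $1$-Lipschitz, and comparing volumes gives
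\begin{equation}\label{eq:depth}
\rho\leq4N^{1/m}.
\end{equation}
Let $y_0,\dots,y_n$ be \textit{virtual positions}, which need not be separated. We say that $Z$ is \textit{packed around} $y$ if it can be enumerated as $z_0,\dots,z_n$ so that, for each $i$, the closed ball with center $y_i$ and radius $b_i=|z_i-y_i|$ lies in $U$. In that case $b_i<\rho(y_i)$. The enumeration is bookkeeping, and need not agree with the identities of the vehicles.

\subsection{Transfer of one agent}
The elementary move carries one agent through the team while the others make room.\\

\noindent{\bf Lemma 1.} Let $Z$ be $1$-separated and $z^*\in Z$. Let $\xi$ be at distance at least $1$ from $Z$ and be joined to $z^*$ by a path in $U$. There is a piecewise smooth safe motion, called a \textit{transfer}, that takes the agent at $z^*$ to $\xi$ and returns the others to their places. Every configuration $p$ of this motion lies in $U$ and satisfies
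\begin{equation}\label{eq:transfer}
\mu(p,r+10)\geq\mu(Z,r)/10\qquad\text{for all }r>0.
\end{equation}

\noindent{\bf Proof.} Since $U$ is open and $m\geq2$, we may take the path polygonal and disjoint from $Z'=Z\setminus\{z^*\}$. When the moving agent is at $x$, place the agent of $z\in Z'$ at
\[
z+\theta\,\frac{z-x}{|z-x|}.
\]
First raise $\theta$ from $0$ to $1$ with $x=z^*$, then move $x$ along the path, and finally lower $\theta$ to $0$ with $x=\xi$. The displacement is the gradient of a convex function of $z$, so distances within $Z'$ never fall below their initial values. The distance to the moving agent is $|z-x|+\theta\geq1$. Thus the motion is safe, and it stays in $U$.

The displacement lengthens each distance by at most $2$. It is therefore enough to bound $\mu(Z'\cup\{x\},r+8)$. Write $\mu=\mu(Z,r)$ and assume $\mu>0$. If $|x-z^*|\leq4$, all links of $G(Z,r)$ persist. Otherwise $x$ is within distance $4$ of some $z_k\in Z'$. The path also contains a point at distance exactly $4$ from $z^*$. That point lies in $U$, so some $z_j\in Z'$ has $|z_j-z^*|<8$.

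Let $f$ be a function on $Z'\cup\{x\}$ with energy $E$ at range $r+8$. Let $\beta$ and $V_0$ be its mean and variance on $Z'$. Giving $z^*$ the value $f_j$ produces a function on $Z$ with energy at most $2E$ at range $r$. Hence $V_0\leq2E/\mu$. The point $x$ is linked to $z_k$ and to all neighbors of $z_k$ in $G(Z,r)$ other than $z^*$. By (F1) these are at least $\max\{1,\mu/2\}$ points. Averaging the inequality
\[
(f_x-\beta)^2\leq2(f_x-f_l)^2+2(f_l-\beta)^2
\]
over them gives $(f_x-\beta)^2\leq4E/\mu+2V_0$. Therefore $\Var f\leq3V_0+4E/\mu\leq10E/\mu$. \hfill$\blacksquare$

\subsection{Gathering, relabeling and deployment}
Let $p^0,p^1$ be connected and $s$-separated, with $s\geq1$ and the target at the origin. Note that $s\leq R$. Call the points of $\mathbb{Z}^m$ \textit{sites}. A site is \textit{vacant} if its distance from $Z$ is at least $1$. Fix a point $o$ whose distances to the sites are all different, with
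\[
NR+4N^{1/m}<|o|<NR+4N^{1/m}+1.
\]

\noindent\textit{Stage 1.} Shrink $p^0$ uniformly to $p^0/s$, and set $z_i=y_i=p^0_i/s$.

\noindent\textit{Stage 2.} Move the virtual positions along $y=tp^0/s$, with $t$ decreasing from $1$ to $0$. Then move their common position straight from $0$ to $o$. Proceed in steps that displace each $y_i$ by at most $1/4$. After each step, repeat the following exchange as long as there are an index $i$ and a vacant site $\xi$ with $|\xi-y_i|<b_i-1/2$.
\begin{itemize}
\item Assign $i$ to $\xi$. This releases the point previously assigned to $i$.
\item While some $y_j$ is strictly closer to the released point than to its assigned point, assign $j$ to the released point and release its previous one.
\item Let $z^*$ be the last released point. If $z^*\neq\xi$, transfer the agent at $z^*$ to $\xi$.
\end{itemize}
Only the last item moves any vehicle.

\noindent\textit{Stage 3.} With $y_i=o$ for all $i$, repeat the exchange with the vacant site nearest to $o$, as long as it is nearer than some agent. Then permute the vehicles by transfers, using the $(N+1)$th nearest site as a spare place.

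\noindent\textit{Stage 4.} Run backwards the gathering motion constructed in the same way from $p^1$.\\

\noindent{\bf Lemma 2.} With a suitable permutation in Stage 3, these stages define a piecewise smooth safe motion from $p^0$ to $p^1$ with at most $CN^2R$ transfers. Every transfer in Stages 2 and 3 starts from a set packed around a translate of $tp^0/s$ for some $t\in[0,1]$.\\

\noindent{\bf Proof.} We maintain the invariant
\begin{equation}\label{eq:inv}
\text{no site $\zeta$ with $|\zeta-y_i|<b_i-1$ is vacant.}
\end{equation}
It implies that $Z$ is packed. To see this, let $|x-y_i|\leq b_i$. If $b_i<2$, then $|x-z_i|<4$. Otherwise choose $x'$ with $|x-x'|\leq2$ and $|x'-y_i|\leq b_i-2$. The site nearest to $x'$ is at distance less than $1$ from it, so it is not vacant. Hence $x\in U$.

Before each virtual step, (\ref{eq:inv}) holds with $1/2$ in place of $1$. It therefore holds after the step. In an exchange, every reassignment decreases one $b_j$, so the loop ends. Consecutive released points lie in one of the balls that were contained in $U$ before the exchange. They thus form a polygonal path in $U$ from $\xi$ to $z^*$, and Lemma 1 applies. At the end of the loop, $|z^*-y_j|\geq b_j$ for every $j$. The sites in (\ref{eq:inv}) are then farther than $1$ from $z^*$, and removing $z^*$ makes none of them vacant. So the invariant persists.

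Each exchange of Stage 2 lowers $\sum b_i$ by at least $1/2$. The virtual steps raise this sum by at most $CN^2R$ in total, which bounds the number of exchanges.

After Stage 2 all agents are within $4N^{1/m}$ of $o$, by (\ref{eq:depth}). None is at a point of $p^0/s$, so all are at sites. Each further exchange replaces the outermost agent by the nearest vacant site. After at most $N$ of them, $Z$ consists of the $N$ sites nearest to $o$. The same set is reached from $p^1$.

Let $B$ be the closed ball about $o$ through the $(N+1)$th site, and let any $N$ of its $N+1$ sites be occupied. We claim that $B\subset U$. This is clear if the radius is less than $2$. Otherwise each $x\in B$ is within distance $2$ of a point $x'$ at depth at least $2$ in $B$. All corners of the lattice cube containing $x'$ lie in $B$, and one of them is occupied. As $2+\sqrt3<4$, the claim follows. These sets are therefore packed around $o$, and any agent can be transferred to the empty site. Three transfers exchange two vehicles, so $3N$ transfers realize any permutation. \hfill$\blacksquare$

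\section{Bounds on the Connectivity}\label{sec:conn}
The maneuver does not use the weight function. Its connectivity is nevertheless controlled as follows.\\

\noindent{\bf Theorem 1.} There is an absolute constant $C_0$ with the following property. Let $w$ satisfy (\ref{eq:W}), and let $p^0,p^1$ be connected and $s$-separated with $s=C_0d/\eta$. Then the maneuver of Section \ref{sec:man} is a safe motion from $p^0$ to $p^1$ along which $\lambda_2\geq\lambda_*$.\\

\noindent{\bf Theorem 2.} There is an absolute constant $c_0>0$ with the following property. Let $p^0,p^1$ be connected and $s$-separated, and suppose that $g:=R(1-d/s)\geq18d$. Then along the maneuver
\begin{equation}\label{eq:thm2}
\lambda_2\geq c_0\,w(1)\min\{\lambda_*,(g/d)^m\}.
\end{equation}
In particular, if $s=(1+\epsilon)d$ with $0<\epsilon\leq1$ and $R\geq36d/\epsilon$, then $\lambda_2\geq c\,w(1)\,\epsilon^m\lambda_*$.\\

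\noindent Both theorems rest on a comparison between a packed set and the configuration from which its virtual positions come. Put
\[
\Lambda(r)=r^{m+2}N^{-2/m}.
\]

\noindent{\bf Lemma 3.} Let $q$ be $1$-separated, $r\geq1$ and $\mu=\mu(q,r)>0$. Let $Z$ be $1$-separated and packed around a translate $y$ of $tq$.

\noindent(a) If $0\leq t\leq1/100$, then, with $\mu/0=\infty$,
\[
\mu(Z,r+8)\geq c\min\{\mu/t,\ N,\ \Lambda(r)\}.
\]
(b) If $1/100\leq t\leq1$ and $h\geq8$, then
\[
\mu(Z,r+h)\geq c\min\{\mu,\ h^m\}.
\]

\noindent{\bf Proof.} Let $f_i$ be values at the points $z_i$. Let $E$ be the energy of $f$ in $G(Z,r+h)$, with $h=8$ in part (a). Call the links of $G(q,r)$ \textit{old}. Write $E_{\rm old}$ for their energy and $\delta$ for their minimum degree. For every $F\in\mathbb{R}^N$,
\begin{equation}\label{eq:split}
\Var f\leq\frac2\mu E_{\rm old}(F)+2\sum_i(f_i-F_i)^2 .
\end{equation}
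We shall choose $F$ so that both terms are controlled by $E$.

\noindent\textit{Step 1: filled regions.} For $x\in U$ let $\bar f(x)$ be the value of $f$ at the nearest point of $Z$, with ties broken by index. The cell of $z_k$ contains the open ball $B(z_k,1/2)$ and lies in $B(z_k,4)$. For an open set $W$, let $E_W$ be the part of $E$ from pairs with both points within distance $4$ of $W$. Then
\begin{equation}\label{eq:near}
\iint_{\substack{x,x'\in W\cap U\\ |x-x'|\leq r}}(\bar f(x)-\bar f(x'))^2\leq CE_W .
\end{equation}
For $L\geq r$ we claim that
\begin{equation}\label{eq:far}
\iint_{\substack{[x,x']\subset W\cap U\\ |x-x'|\leq L}}(\bar f(x)-\bar f(x'))^2\leq C\Big(\frac Lr\Big)^{m+2}E_W .
\end{equation}
Divide the segment $[x,x']$ into $J=\lceil L/r\rceil$ equal parts. The integrand is at most $J$ times the sum of the $J$ squared increments. Changing variables to the ends of one part costs a factor $J^m$. Now (\ref{eq:near}) gives (\ref{eq:far}).

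Next, suppose that for some indices $i$ we are given open balls $B_i\subset U$ of radius at least $r/2$, and points $z_{k_i}$ in their closures. Suppose that each point of $Z$ is used at most $C$ times. Then
\begin{equation}\label{eq:deep}
\sum_i\frac1{|B_i|}\int_{B_i}(f_{k_i}-\bar f)^2\leq\frac{CE}{\Lambda(r)} .
\end{equation}
Indeed, $\bar f=f_{k_i}$ on $A_i=B_i\cap B(z_{k_i},1/2)$. These sets have volume at least $c$ and bounded overlap. If $B_i$ has diameter in $(L/2,L]$, its term is at most
\[
CL^{-m}\iint_{A_i\times B_i}(\bar f(x)-\bar f(x'))^2 .
\]
By (\ref{eq:far}) with $W=\mathbb{R}^m$, all such terms add up to at most $CL^2r^{-m-2}E$. Summing over $L=r,2r,4r,\dots$, up to $CN^{1/m}$ by (\ref{eq:depth}), proves (\ref{eq:deep}).

\noindent\textit{Step 2: the test function for (a).} Define
\begin{align*}
\ell(x)&=\tfrac12\max\{r,\rho(x)\},\\
\chi_x(\zeta)&=\big(1-|x-\zeta|/\ell(x)\big)_+^2,\\
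\Phi(x)&=\int_U\chi_x\bar f\Big/\int_U\chi_x,
\end{align*}
and put $F_i=\Phi(y_i)$. The function $\ell$ is $\frac12$-Lipschitz and at least $\frac12$. Let $V(x)$ be the volume of $U\cap B(x,\ell/2)$, where $\ell=\ell(x)$. Then $\int_U\chi_x\geq V(x)/4$. We claim that
\begin{equation}\label{eq:count}
\#\{i:|y_i-x|\leq\ell/8\}\leq CV(x).
\end{equation}
For such $i$, packing gives
\[
|z_i-x|\leq\ell/8+\rho(y_i)\leq\ell/4+\rho(x).
\]
If $\rho(x)\leq\ell/8$, the disjoint balls $B(z_i,1/16)$ lie in $U\cap B(x,\ell/2)$, and (\ref{eq:count}) follows. Otherwise $V(x)\geq c\ell^m$, while the points $z_i$ lie within $3\ell$ of $x$ and number at most $C\ell^m$.

Where $V>0$, the function $\Phi$ is locally Lipschitz. We have $|\nabla_x\chi_x|\leq3\sqrt{\chi_x}/\ell$, and almost everywhere
\[
\nabla\Phi=\int_U(\nabla_x\chi_x)(\bar f-\Phi(x))\Big/\int_U\chi_x .
\]
With $B=B(x,\ell)$, the inequalities of Cauchy--Schwarz and Jensen yield
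\begin{align}
|\nabla\Phi(x)|^2&\leq\frac{C}{\ell^2V}\int_{B\cap U}(\bar f-\Phi(x))^2\nonumber\\
&\leq\frac C{\ell^2V^2}\iint_{(B\cap U)^2}(\bar f(\zeta)-\bar f(\zeta'))^2\nonumber\\
&\leq\frac{C\,(\ell/r)^m}{r^2V^2}\,E_B .\label{eq:grad}
\end{align}
The last step uses (\ref{eq:near}) if $\ell=r/2$. If $\ell>r/2$, then $B\subset U$ and it uses (\ref{eq:far}).

\noindent\textit{Step 3: the old energy.} Among the $y_i$ choose a maximal family of centers $x_\alpha$ for which the balls $B(x_\alpha,\ell_\alpha/100)$ are disjoint, where $\ell_\alpha=\ell(x_\alpha)$. Every $y_i$ is within $\ell_\alpha/49$ of some $x_\alpha$. An old link has virtual length at most $tr\leq\ell_\alpha/50$. Both of its virtual ends therefore lie in one of the balls $D_\alpha=B(x_\alpha,\ell_\alpha/20)$.

Let $\nu_\alpha$ be the number of indices with $y_i\in D_\alpha$. By (F3), the number $e_\alpha$ of old links among them satisfies
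\[
e_\alpha\leq\nu_\alpha\min\{\nu_\alpha,Cr^m\}.
\]
For $x\in D_\alpha$ the diameter of $D_\alpha$ is less than $\ell(x)/8$, so (\ref{eq:count}) gives $V(x)\geq c\nu_\alpha$. If $\ell(x)>r/2$, we also have $V(x)\geq c\ell(x)^m$. In both cases
\[
e_\alpha(\ell(x)/r)^m\leq CV(x)^2 .
\]
Put $W_\alpha=B(x_\alpha,1.1\ell_\alpha)$, which contains $B(x,\ell(x))$. By (\ref{eq:grad}), $e_\alpha|\nabla\Phi|^2\leq Cr^{-2}E_{W_\alpha}$ on $D_\alpha$. The old links in $D_\alpha$ thus contribute at most $Ct^2E_{W_\alpha}$ to $E_{\rm old}(F)$.

If $z_k$ is within distance $4$ of $W_\alpha$, then $|\ell(z_k)-\ell_\alpha|\leq0.55\ell_\alpha+2$. Since $\ell\geq\frac12$, the numbers $\ell_\alpha$ and $\ell(z_k)$ are comparable. By the disjointness of the small balls, this happens for at most $C$ values of $\alpha$. Consequently
\begin{equation}\label{eq:old}
E_{\rm old}(F)\leq Ct^2E .
\end{equation}

\noindent\textit{Step 4: the error term.} Suppose first that $\rho(y_i)\leq r/2$. Then $\ell(y_i)=r/2$, and every agent whose value enters $F_i$ is within $r+4$ of $z_i$. By Jensen's inequality,
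\[
(f_i-F_i)^2\leq\frac C{V(y_i)}\sum_{k:\,|z_k-z_i|\leq r+8}(f_i-f_k)^2 .
\]
All indices within $1/(16t)$ old hops of $i$ are counted in (\ref{eq:count}) at $x=y_i$. By (F1) and (F2), $V(y_i)\geq c\min\{N,\mu/t\}$. These indices $i$ therefore contribute at most $CE/\min\{N,\mu/t\}$ to (\ref{eq:split}).

If $\rho(y_i)>r/2$, take $B_i=B(y_i,\rho(y_i))$, which contains $z_i$. Here $\rho(y_i)/2\leq\ell(y_i)\leq\rho(y_i)$, so
\[
(f_i-F_i)^2\leq\frac C{|B_i|}\int_{B_i}(f_i-\bar f)^2 .
\]
By (\ref{eq:deep}) these indices contribute at most $CE/\Lambda(r)$. Together with (\ref{eq:split}) and (\ref{eq:old}), this proves (a).

\noindent\textit{Step 5: part (b).} Let $z_{k(i)}$ be the point of $Z$ nearest to $y_i$, and now put $F_i=f_{k(i)}$. We have $|z_{k(i)}-y_i|<4$, and $y$ is $\frac1{100}$-separated. So the map $k$ is at most $C$-to-one. The ends of an old link are mapped within $r+8$ of each other. Hence $E_{\rm old}(F)\leq CE$.

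If $b_i\leq h/2$, then $|z_i-z_{k(j)}|\leq r+h$ for every old neighbor $j$ of $i$. Summing over these neighbors,
\[
\delta(f_i-F_i)^2\leq2\sum_j\big[(f_i-F_j)^2+(F_i-F_j)^2\big].
\]
These indices contribute at most $CE/\delta$ to (\ref{eq:split}).

If $b_i>h/2$, the ball $B_i=B(y_i,b_i)$ lies in $U$, and its closure contains $z_i$ and $z_{k(i)}$. We have
\[
(f_i-F_i)^2\leq\frac2{|B_i|}\int_{B_i}\big[(f_i-\bar f)^2+(f_{k(i)}-\bar f)^2\big].
\]
When $b_i\leq r/2$, every agent whose cell meets $B_i$ is within $r+4$ of both points. As $|B_i|\geq ch^m$, these indices contribute at most $CE/h^m$. When $b_i>r/2$, they contribute at most $CE/\Lambda(r)$ by (\ref{eq:deep}). Finally $\mu\leq2\delta$ and $\mu\leq C\Lambda(r)$ by (F1) and (F3), so (\ref{eq:split}) proves (b). \hfill$\blacksquare$\\

\noindent{\bf Proof of Theorem 1.} By symmetry it suffices to show that $\lambda_2\geq\lambda_2(p^0)$ in Stages 1--3. In Stage 1 no weight decreases. For Stages 2 and 3, set
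\[
q=\eta p^0/2,\qquad r=\eta R/2,\qquad S=\eta s/2=C_0/2,
\]
and take $S\geq100$. Then $q$ is $S$-separated, $r\geq S$, and $\mu:=\mu(q,r)=\mu(p^0,R)\geq\lambda_2(p^0)$. The virtual positions are translates of $tq$ with $t\leq1/S$.

Since $r+18\leq\eta R$, links of length at most $r+18$ have weight at least $w(\eta)\geq1/2$. Lemmas 1, 2 and 3(a) therefore give
\[
\lambda_2\geq c_1\min\{S\mu,\ N,\ \Lambda(r)\}
\]
with an absolute constant $c_1\in(0,1]$. By (\ref{eq:upper}), $\Lambda(r)\geq cS^{m+2}\mu$. For large $C_0$ we obtain $\lambda_2\geq\min\{\mu,c_1N\}$. This proves the claim if $\mu\leq c_1N$.

Suppose now that $\mu>c_1N$, and let $D$ be the diameter of $p^0$. By (F1) and (F2), $D\leq6R/c_1$. Hence
\[
x:=\min\{1,D/(2R)\}\geq c_1D/(6R).
\]
Take two agents at distance $D$. Every agent is at distance at least $D/2$ from one of them. So one of the two has at least half of the other agents at that distance or more. By (F1) and (\ref{eq:W}),
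\[
\lambda_2(p^0)\leq N\big[1-\tfrac12(1-w(x))\big]\leq Nw(\eta x).
\]
On the other hand, by Lemma 1, (\ref{eq:depth}) and (F3), the diameter of the team in Stages 2 and 3 is at most
\[
D/s+8N^{1/m}+8\leq CD/s=C\eta D/C_0 .
\]
For large $C_0$ this is at most $\eta xR$. All weights are then at least $w(\eta x)$, and $\lambda_2\geq Nw(\eta x)\geq\lambda_2(p^0)$. \hfill$\blacksquare$\\

\noindent{\bf Proof of Theorem 2.} Again it suffices to treat Stages 2 and 3. Take $q=p^0/s$, $r=R/s\geq1$ and $h=g-10$. Then $h\geq8$, $h\geq4g/9$ and $r+h+10=R$. Also $\mu=\mu(q,r)\geq\lambda_*$. Since $\mu\leq N$ and $\mu\leq C\Lambda(r)$, both parts of Lemma 3 give
\[
\mu(Z,r+h)\geq c\min\{\mu,h^m\}
\]
at the start of every transfer. Now (\ref{eq:transfer}) and (\ref{eq:sand}) yield (\ref{eq:thm2}). For the last assertion, note that $g\geq\epsilon R/2$, and that $\lambda_*\leq CR^m$ by (F1) and (F3). \hfill$\blacksquare$

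\section{Tracking a Connectivity Profile}\label{sec:track}
Once valleys can be avoided, surplus connectivity can be removed by dilating the team, which is always safe. For continuous weights this gives exact control of the profile.\\

\noindent{\bf Theorem 3.} Let $w$ satisfy (\ref{eq:W}), be continuous on $[0,\infty)$ and be strictly decreasing on $[0,1]$. Put $s=C_0d/\eta$, and let $p^0,p^1$ be connected and $2s$-separated. Let $\lambda_d:[0,1]\to(0,\infty)$ be continuous, with $\lambda_d(0)=\lambda_2(p^0)$ and $\lambda_d(1)=\lambda_2(p^1)$. Suppose that $\max\lambda_d\leq\lambda_2(p^*)$ for some $s$-separated $p^*$. Then there is a safe motion $p(\theta)$ from $p^0$ to $p^1$ with
\[
\lambda_2(p(\theta))=\lambda_d(\theta),\qquad0\leq\theta\leq1.
\]

\noindent{\bf Proof.} A dilation strictly decreases every positive weight. So, for a connected separated $q$, the continuous function $\alpha\mapsto\lambda_2(\alpha q)$ decreases strictly until it reaches zero. In particular, for a small $\epsilon>0$,
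\begin{align*}
\lambda_d&<\lambda_2(p^0/2)\quad\text{on }[0,\epsilon],\\
\lambda_d&<\lambda_2(p^1/2)\quad\text{on }[1-\epsilon,1].
\end{align*}
Use Theorem 1 to go from $p^0/2$ to $p^*$ on the first interval, and from $p^*$ to $p^1/2$ on the second. Rest at $p^*$ in between. This is a safe motion $q(\theta)$ with $\lambda_2(q(\theta))\geq\lambda_d(\theta)$.

There is a unique $\alpha(\theta)\geq1$ with $\lambda_2(\alpha(\theta)q(\theta))=\lambda_d(\theta)$. It is continuous by strict monotonicity, and it equals $2$ at both ends. Take $p=\alpha q$. \hfill$\blacksquare$\\

\noindent Every continuous monotone profile between the end values qualifies, with $p^*$ the better connected end. In particular, two such formations of equal connectivity are joined by a safe motion of constant connectivity.

\subsection{Execution by UAVs}
At fixed altitude the vehicle model of \cite{Dutta17} is $\ddot p_i=M_iu_i$, where
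\[
M_i=\begin{bmatrix}\cos\phi_i&-v_i\sin\phi_i\\ \sin\phi_i&\ \ v_i\cos\phi_i\end{bmatrix},\qquad u_i=\begin{bmatrix}\dot v_i\\ \dot\phi_i\end{bmatrix}.
\]
Here $v_i$ is the speed and $\phi_i$ the heading. Assume that the speed of the target is bounded away from zero.

The maneuver of Theorems 1 and 2 consists of finitely many smooth arcs. Traverse each arc slowly, with zero velocity and acceleration at its ends, and let $P_i$ be the resulting offset of agent $i$ from the target. Then $\dot P_i$ and $\ddot P_i$ can be made as small as desired. The vehicle velocities and accelerations thus stay arbitrarily close to those of the target, and $M_i$ stays invertible.

With $\hat p_i=p_i-P_i$, the linear case of the law in \cite{Dutta17}, which goes back to the consensus tracking laws of Ren \cite{Ren}, becomes
\begin{align*}
M_iu_i=\ddot P_i+\frac1{\sum_ja_{ij}}\sum_ja_{ij}\big[\ddot{\hat p}_j&-k_1(\hat p_i-\hat p_j)\\
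&-k_2(\dot{\hat p}_i-\dot{\hat p}_j)\big],
\end{align*}
with sums over $j\neq i$. While the network is connected, its Laplacian grounded at the target is invertible. The errors $e_i=\hat p_i-p_0$ then obey $\ddot e_i+k_2\dot e_i+k_1e_i=0$. The plan is connected under Theorem 1, and under Theorem 2 if $w(1)>0$. In these cases a team that starts in the formation $p^0$ with the velocity of the target flies the plan exactly.

\section{Example and Discussion}\label{sec:ex}
\subsection{Example: a clearance factor is necessary}
Take three agents in the plane with the exponential weights, $R\geq2d$ and $0<x:=\sigma d/R<2\ln2$. Let $p^0$ be an equilateral triangle of side $3d/2$, and let $p^1$ be its labeled mirror image. Then $\lambda_*=3e^{-3x/2}$.

The orientation changes sign along any motion, so the agents are collinear at some time. If the motion is safe, their distances are then at least $d$, $d$ and $2d$. The test function $(1,0,-1)$ gives
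\[
\lambda_2\leq e^{-x}+2e^{-2x}<3e^{-3x/2},
\]
because $1<e^{x/2}<2$. Thus (\ref{eq:goal}) can be infeasible with clearance factor $3/2$, however large $R/d$ is. For $R\geq54d$ this example meets the hypothesis of Theorem 2, so some loss is unavoidable in that theorem.

\subsection{Discussion}
Barrier-function methods confine the team to a set $\{\lambda_2\geq\lambda_{\min}\}$. Theorem 1 shows that, for every $\lambda_{\min}>0$, all formations of this set with the stated clearance lie in one component of its collision-free part. If a controller stalls between two of them, the two constraints alone are not the cause.

The results have several limits. The plan uses all initial and final positions, and only its execution is distributed. The constants $C_0$ and $c_0$ have not been optimized, and the proofs do not give values suitable for design. The transfers are sequential, and no claim of time optimality is made. Theorem 3 provides a continuous path only. We do not settle whether a loss factor independent of $N$ is possible with no clearance at all, or when $R$ is close to $d$.

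\section{Conclusion}\label{sec:concl}
This paper shows that, in obstacle-free space and for the standard weight models, valleys in the connectivity profile are not an inherent cost of changing formation. A clearance factor at the two ends that depends only on the weights suffices to avoid them, for every team size and connectivity level. With a small clearance and a sufficiently long range, their depth is bounded independently of the team size. Finding a decentralized feedback law with the same guarantees remains open.

\begin{thebibliography}{99}
\bibitem{Capelli} B. Capelli and L. Sabattini. Connectivity maintenance: global and optimized approach through control barrier functions. arXiv:2003.10178, 2020.
\bibitem{DeGennaro} M. C. De Gennaro and A. Jadbabaie. Decentralized control of connectivity for multi-agent systems. In \textit{Proc. IEEE Conf. Decision and Control}, 2006.
\bibitem{Diaconis} P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. \textit{Ann. Appl. Probab.}, 3, 1993.
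\bibitem{Pach} A. Dumitrescu and J. Pach. Pushing squares around. \textit{Graphs Combin.}, 22, 2006.
\bibitem{Dutta17} R. Dutta, C. Qian, L. Sun and D. Pack. A generic formation controller and state observer for multiple unmanned systems. arXiv:1709.01321, 2017.
\bibitem{Dutta18} R. Dutta, L. Sun and D. Pack. A decentralized formation and network connectivity tracking controller for multiple unmanned systems. \textit{IEEE Trans. Control Syst. Technol.}, 26, 2018.
\bibitem{Fekete} S. P. Fekete, P. Keldenich, R. Kosfeld, C. Rieck and C. Scheffer. Connected coordinated motion planning with bounded stretch. \textit{Auton. Agents Multi-Agent Syst.}, 37, 2023.
\bibitem{Fiedler} M. Fiedler. Algebraic connectivity of graphs. \textit{Czechoslovak Math. J.}, 23, 1973.
\bibitem{HHP} C. Hoffman, A. E. Holroyd and Y. Peres. A stable marriage of Poisson and Lebesgue. \textit{Ann. Probab.}, 34, 2006.
\bibitem{Ji} M. Ji and M. Egerstedt. Distributed coordination control of multiagent systems while preserving connectedness. \textit{IEEE Trans. Robot.}, 23, 2007.
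\bibitem{Kim} Y. Kim and M. Mesbahi. On maximizing the second smallest eigenvalue of a state-dependent graph Laplacian. \textit{IEEE Trans. Automat. Control}, 51, 2006.
\bibitem{Maury} B. Maury, A. Roudneff-Chupin and F. Santambrogio. A macroscopic crowd motion model of gradient flow type. \textit{Math. Models Methods Appl. Sci.}, 20, 2010.
\bibitem{Ong} P. Ong, B. Capelli, L. Sabattini and J. Cort\'es. Nonsmooth control barrier function design of continuous constraints for network connectivity maintenance. arXiv:2112.05935, 2021.
\bibitem{Purswani} Y. Purswani, S. Agarwal and A. Tiwari. Safety and connectivity certificates for finite-time formation transitions. arXiv:2611.13927, 2026.
\bibitem{Ren} W. Ren. Multi-vehicle consensus with a time-varying reference state. \textit{Systems Control Lett.}, 56, 2007.
\bibitem{Stein} E. M. Stein. \textit{Singular Integrals and Differentiability Properties of Functions}, Chapter VI. Princeton University Press, 1970.
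\bibitem{Wang} L. Wang, A. D. Ames and M. Egerstedt. Multi-objective compositions for collision-free connectivity maintenance in teams of mobile robots. arXiv:1608.06887, 2016.
\bibitem{Zavlanos} M. M. Zavlanos and G. J. Pappas. Potential fields for maintaining connectivity of mobile networks. \textit{IEEE Trans. Robot.}, 23, 2007.
\end{thebibliography}

\end{document}
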